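# Two Covariances: A Short Proof of the Best-of-Tails Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time alignment re-weights samples from a language model by a proxy reward. Hsu, Lei and Chen (2026) bound a regret proxy for exponential and linear re-weighting under heavy and light reward tails, expanding each policy separately in each regime. We give one short argument that covers every smooth weight. Gain and distortion are covariances, so the heavy tail needs one integral estimate and the light tail needs one linearization. We prove all four inequalities of their main result as printed, and we obtain two-sided expansions with controlled remainders for their whole Tsallis family. The expansions also show that some stronger readings of their statements are false, and they supply the correct replacements.

## 1 Introduction

A language model can be aligned without retraining by drawing several responses and favoring those that a reward model scores highly. Soft Best-of-$N$ (`sBoN`) uses exponential weights (Verdun et al., 2025). Inference-time pessimism (`ITP`) uses linear weights to limit the effect of reward errors (Huang et al., 2025).

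Hsu, Lei and Chen (2026), henceforth HLC, compare these rules under a Beta model for the reward tail. Their main result, HLC Proposition 2, consists of four bounds on a regret proxy. HLC Proposition 4 extends the analysis to the Tsallis weights of their Best-of-Tails (`BoT`) algorithm. Their proofs, the only ones we know, expand three statistics in each of six cases: two tail regimes for each of `sBoN`, `ITP` and `BoT`.

In this paper, we replace the six cases by two estimates that do not depend on the policy. In § 2, we write gain and distortion as covariances and recover the general regret bound of HLC. In § 3, we state the two estimates and prove the main result. In § 4, we treat the Tsallis family and compare its members. In § 5, we list the limitations.

Two statements cannot be proved in their strongest reading, because that reading is false. The light-tailed bounds hold for the regret proxy, but can fail for the upper bound on it that HLC manipulate. The approximations in HLC Proposition 4 are not asymptotic expansions to their displayed order. We prove corrected versions of both.

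All proofs are in the Appendix, and none uses a result of HLC.

## 2 Inference-Time Regret through Covariances

We fix a prompt and omit it from the notation. The true reward $r^*$ and the proxy $\hat r$ take values in $[0,R_{\max}]$. Expectations, covariances and the $L^2$ norm $\|\cdot\|$ are taken under the reference policy $\pi_{\rm ref}$. Let $\epsilon=\|\hat r-r^*\|$ and $J_f(\pi)=\mathbb E_{y\sim\pi}f(y)$.

**Inference-time alignment.** A positive weight $w$ defines the policy $\pi_w\propto\pi_{\rm ref}\,w(\hat r)$. Write $R=\hat r(Y)$ and $W=w(R)$, where $Y\sim\pi_{\rm ref}$. Any policy $\pi$ with density $h$ relative to $\pi_{\rm ref}$ satisfies

$$J_f(\pi)-J_f(\pi_{\rm ref})=\operatorname{Cov}(h,f),\qquad D_{\chi^2}(\pi\|\pi_{\rm ref})=\operatorname{Var}h. \tag{1}$$

The gain $\Delta=J_{\hat r}(\pi_w)-J_{\hat r}(\pi_{\rm ref})$ and the distortion $D$ are therefore

$$\Delta=\frac{\operatorname{Cov}(R,W)}{\mathbb EW},\qquad D=\sqrt{1+\chi^2},\qquad\text{where }\ \chi^2=\frac{\operatorname{Var}W}{(\mathbb EW)^2}. \tag{2}$$

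**Regret analysis.** Let $\hat\pi_w$ be the output law of a sampler with $N$ candidates. Let $\pi^*$ be an optimal policy, with coverage $C^*=\mathbb E_{\pi^*}[\pi^*/\pi_{\rm ref}]<\infty$.

**Proposition 1.** *The regret satisfies*

$$J_{r^*}(\pi^*)-J_{r^*}(\hat\pi_w)\le R_{\max}D_{\rm TV}(\hat\pi_w,\pi_w)-\Delta+\sqrt{C^*-1}\,(\epsilon+\|\hat r\|)+\epsilon\chi .$$

This implies HLC Proposition 1, which has $2R_{\max}$ and $\epsilon D$ in place of $R_{\max}$ and $\epsilon\chi$. We now review the earlier work on each ingredient.

**Sampling error.** HLC mention two samplers, and we treat both.

- *Weighted sampling* returns a candidate with probability proportional to its weight (Verdun et al., 2025).
- *Rejection sampling* accepts each candidate with probability $W/\sup w$ and returns the first one accepted. If none is accepted, it returns a fresh reference sample (Block and Polyanskiy, 2023; Huang et al., 2025).

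Shin et al. (2026) compare the errors of such samplers.

**Gain and distortion.** The covariance form of the gain is classical (Price, 1970), and it appears for reward tilting in Sargood et al. (2026). Controlling reward error by Cauchy–Schwarz and $\chi^2$ is also standard; see Laidlaw et al. (2024), Huang et al. (2025) and HLC.

**Reward tails.** Kwa et al. (2024), Mroueh (2024), Zhang et al. (2026) and Yano et al. (2026) relate tails to reward improvement and reward hacking in other settings. The tail model and the regret proxy used below are those of HLC.

## 3 Reward Tails and the Regret Proxy

From now on $R_{\max}=1$, so $\epsilon\le1$. The gap $U=1-R$ has the law $\mathrm{Beta}(1/\kappa,1)$, with density $\kappa^{-1}u^{1/\kappa-1}$ on $(0,1)$. The tail is heavy when $\kappa\to\infty$ and light when $\kappa\to0$. A *weight* is an increasing $C^3$ function on $[0,1]$ with $w(0)=1$, and we set $m=\mathbb EW/w(1)$.

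HLC define their regret proxy in words, as the aggregate of the sampling, distortion and gain terms of their regret bound. We write it as $B$, and we also introduce an *envelope* $\bar B_c$ for a constant $c\ge0$:

$$B=2D_{\rm TV}(\hat\pi_w,\pi_w)+\epsilon D-\Delta,\qquad \bar B_c=c\,e^{-Nm}+\epsilon D-\Delta. \tag{3}$$

Rejection sampling outputs $\pi_w$ if some candidate is accepted, and $\pi_{\rm ref}$ otherwise. The second event has probability $(1-m)^N\le e^{-Nm}$. For this sampler, $B\le\bar B_2$, which is HLC's Eq. (8). The quantity studied in HLC Proposition 4 is $\bar B_1$.

### 3.1 One Expansion for Every Weight

**Proposition 2.** *Let $w$ be a weight. The constants below depend only on a bound for its first three derivatives.*

- ***Heavy-tailed regime (large $\kappa$).*** *Let $g(u)=1-w(1-u)/w(1)$. Up to errors $O(\kappa^{-2})$,*

$$m=1-\frac1\kappa\int_0^1\frac{g(u)}u\,du,\qquad D=1+\frac1{2\kappa}\int_0^1\frac{g(u)^2}u\,du,\qquad \Delta=\frac1\kappa\int_0^1g(u)\,du. \tag{4}$$

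- ***Light-tailed regime (small $\kappa$).*** *Let $q=w'(0)+\big(2w''(0)-w'(0)^2\big)\kappa$. Then $m=(1+w'(0)\kappa)/w(1)+O(\kappa^2)$ and, up to errors $O(\kappa^4)$,*

$$D=1+\tfrac12(\kappa^2-4\kappa^3)\,q^2,\qquad \Delta=(\kappa^2-4\kappa^3)\,q. \tag{5}$$

Each regime rests on one observation.

- For a heavy tail, the law of $U$ away from $0$ is close to $\kappa^{-1}du/u$. Products of means are of second order, so each covariance becomes a single integral.
- For a light tail, $w$ acts inside both covariances like a linear function of slope $w'(0)+2w''(0)\kappa$. One number $q$ then determines both gain and distortion.

The second observation is a Laplace-type expansion. Its slope is approximately $w'(2\kappa)$, as suggested by the zero-bias identity $\operatorname{Cov}(R,w(R))=\operatorname{Var}(R)\,\mathbb Ew'(R^\circ)$ (Goldstein and Reinert, 1997; see Döbler, 2015, for Beta laws). Here $R^\circ$ has mean $2\kappa/(1+3\kappa)$. The proof does not need this identity.

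### 3.2 Light vs. Heavy Tails: What Do the Bounds Say?

For $\lambda>0$, the weights of `sBoN` and `ITP` are $e^{t/\lambda}$ and $1+t/\lambda$. The latter is the weight used in HLC's proof. Their Eq. (6) omits the $1$, which would make the policy independent of $\lambda$.

**Proposition 3 (the main result of HLC).** *Fix $N\ge1$ and $\lambda>0$, and use either sampler.*

- ***Heavy-tailed regime (large $\kappa$).***

$$\begin{aligned}
B(\pi_{\rm sBoN})&\le2e^{-\frac N{1+1/(\lambda\kappa)}}+\epsilon\Big(1+\frac1{4\lambda^2\kappa}\Big)-\frac{1-\lambda(1-e^{-1/\lambda})}\kappa+o(\kappa^{-1}),\\
B(\pi_{\rm ITP})&\le2e^{-\frac N{1+1/((\lambda+1)\kappa)}}+\epsilon\Big(1+\frac1{4(\lambda+1)^2\kappa}\Big)-\frac1{2\kappa(\lambda+1)}+o(\kappa^{-1}).
\end{aligned}\tag{6}$$

- ***Light-tailed regime (small $\kappa$).***

$$\begin{aligned}
B(\pi_{\rm sBoN})&\le2e^{-\frac{N(\lambda+\kappa)}{\lambda(\lambda+1)}}+\epsilon\Big(1+\frac{\kappa^2}{2\lambda^2}\Big)-\frac{\kappa^2}\lambda-\frac{\kappa^3}{\lambda^2}+o(\kappa^4),\\
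B(\pi_{\rm ITP})&\le2e^{-\frac{N(\lambda+\kappa)}{\lambda(\lambda+1)}}+\epsilon\Big(1+\frac{\kappa^2}{2\lambda^2}\Big)-\frac{\kappa^2}\lambda+o(\kappa^3).
\end{aligned}\tag{7}$$

*Moreover, (6) holds with $\bar B_2$ in place of $B$, and with remainder $O(\kappa^{-2})$.*

The bounds on $B$ hold for a soft reason. At fixed $N$ their first terms stay bounded away from zero, while the actual sampling error vanishes in both limits. The information about the coefficients lies in Proposition 2.

The last sentence of Proposition 3 has no light-tailed analogue. As $\kappa\to0$,

$$\bar B_2-\epsilon\longrightarrow 2e^{-N/w(1)},$$

whereas the right sides of (7), minus $\epsilon$, tend to $2e^{-N/(1+\lambda)}$. If $\lambda<1$, both policies have $w(1)\ge1+1/\lambda>1+\lambda$. Hence **(7) is false for $\bar B_2$ whenever $\lambda<1$**. Equation (9) below is the correct statement for the envelope.

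## 4 BoT: The Whole Tsallis Family

For $\alpha\in(1,2]$, let $w_\alpha(t)=(1+(\alpha-1)t/\lambda)^{1/(\alpha-1)}$, and let $w_1(t)=e^{t/\lambda}$. Thus $\alpha=1$ is `sBoN` and $\alpha=2$ is `ITP`. Write $g_\alpha$ for the function $g$ of Proposition 2, and put $a=1/(\lambda+\alpha-1)$. For $\alpha>1$,

$$1-g_\alpha(u)=\big(1-(\alpha-1)au\big)^{1/(\alpha-1)},$$

so $m=\mathbb E[1-g_\alpha(U)]$ is the quantity that HLC call $m_0$.

**Proposition 4.** *Fix $\lambda>0$ and $c\ge0$. The following hold uniformly in $\alpha\in[1,2]$.*

- ***Heavy-tailed regime (large $\kappa$).*** *For fixed $N$, we have $\bar B_c=ce^{-N}+\epsilon+H_\alpha/\kappa+O(\kappa^{-2})$, where*

$$H_\alpha=\int_0^1\Big(cNe^{-N}\frac{g_\alpha(u)}u+\frac{\epsilon\,g_\alpha(u)^2}{2u}-g_\alpha(u)\Big)du. \tag{8}$$

- ***Light-tailed regime (small $\kappa$).*** *Uniformly also in $N$,*

$$\begin{aligned}
\bar B_c={}&ce^{-Nm}-\frac{\kappa^2}\lambda-\frac{(3-2\alpha)\kappa^3}{\lambda^2}+\epsilon\Big(1+\frac{\kappa^2}{2\lambda^2}\Big)\\
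&+\Big[\frac4\lambda-\frac{2\epsilon}{\lambda^2}+\frac{\epsilon(3-2\alpha)}{\lambda^3}\Big]\kappa^3+O(\kappa^4).
\end{aligned}\tag{9}$$

*For $c=1$ and fixed $N$, moreover,*

$$H_\alpha=\frac{\epsilon a^2}4+\frac{Ne^{-N}a^2}4\big(4\lambda-1+5(\alpha-1)\big)-\frac{(\alpha-1)a}2+O(2-\alpha). \tag{10}$$

These formulas give a precise meaning to the two approximations in HLC Proposition 4.

**Heavy tails.** The main term of (10) is their coefficient of $1/\kappa$. Their display has $-1/\lambda$ where their proof, like (10), has $-1$. The coefficient is exact at $\alpha=2$, but not in general. For example, its gain term vanishes as $\alpha\to1$, while the true gain coefficient tends to $1-\lambda(1-e^{-1/\lambda})>0$.

**Light tails.** The first line of (9) is their approximation, with the sampling term in place of their constant. The bracket is missing from their formula, although it has the same order as the cubic term they keep. Taking $\epsilon=0$ and $N\to\infty$ under rejection sampling, (9) also shows that the remainders in (7) cannot be uniform in $N$.

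### 4.1 Choosing $\alpha$

Let $T(\alpha)=\epsilon D-\Delta$ be the gain–distortion balance of $w_\alpha$, and assume $\epsilon>0$.

**Proposition 5.**

- ***Heavy-tailed regime (large $\kappa$).*** *The distortion coefficient in (4) is strictly decreasing in $\alpha$. If $\lambda$ is small enough in terms of $\epsilon$, then for fixed $c$ and $N$, `ITP` has smaller $\bar B_c$ than `sBoN` for all large $\kappa$. If $\lambda\ge\epsilon$, however, then $T(1)<T(2)$ for all large $\kappa$.*

- ***Light-tailed regime (small $\kappa$).*** *We have*

$$T(\alpha)-T(1)=\frac{2(\alpha-1)(\lambda-\epsilon)}{\lambda^3}\,\kappa^3+O(\kappa^4). \tag{11}$$

*Every minimizer of $T$ on $[1,2]$ is $1+O(\kappa)$ if $\lambda>\epsilon$, and $2-O(\kappa)$ if $\lambda<\epsilon$. The same holds for $\bar B_c$ when $N\ge4e^{1/\lambda}\log(1/\kappa)$.*

The preferences described by HLC therefore hold under conditions on the temperature. Heavy tails favor pessimism when steering is aggressive. Light tails favor optimism when $\lambda>\epsilon$ and there are enough samples.

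## 5 Final Remark

**Limitations.** Our expansions assume the exact Beta law and a fixed $\lambda$. They compare regret proxies, so they do not order the true regrets. We take the `BoT` weights as given and do not use their variational derivation in HLC Proposition 3. We do not prove HLC's informal conclusion that the best $\alpha$ moves from $1$ to $2$ as $\kappa$ grows. Proposition 5 shows that it fails for $T$ when $\lambda\ne\epsilon$.

**Future directions.** Proposition 2 applies to any smooth increasing weight, so it can be used to design rules outside the Tsallis family. It would also be useful to allow $\lambda$ to shrink with $\kappa$ in the light-tailed regime.

## A Proofs

We use the standard Beta moments

$$\mathbb ER^j=\prod_{i=1}^j\frac{i\kappa}{1+i\kappa},\qquad \sigma^2:=\operatorname{Var}R=\frac{\kappa^2}{(1+\kappa)^2(1+2\kappa)}. \tag{A.1}$$

Every weight satisfies $W\ge1$, so $\mathbb EW\ge1$ and $m\ge1/w(1)$.

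### A.1 Proof of Proposition 1

Let $h^*$ and $h$ be the densities of $\pi^*$ and $\pi_w$ relative to $\pi_{\rm ref}$. By (1), the regret equals

$$\operatorname{Cov}(h^*,r^*)-\Delta+\operatorname{Cov}(h,\hat r-r^*)+\big[J_{r^*}(\pi_w)-J_{r^*}(\hat\pi_w)\big].$$

By Cauchy–Schwarz, the two covariances are at most $\sqrt{C^*-1}\,\|r^*\|$ and $\chi\epsilon$. Also $\|r^*\|\le\epsilon+\|\hat r\|$, and the bracket is at most $R_{\max}D_{\rm TV}(\hat\pi_w,\pi_w)$. ∎

### A.2 Proof of Proposition 2

**Part 1: Heavy-tailed regime.** Suppose $|f(u)|\le Cu$. Since $\int_0^1(1-u^{1/\kappa})\,du=1/(\kappa+1)$,

$$\mathbb Ef(U)=\frac1\kappa\int_0^1\frac{f(u)}u\,u^{1/\kappa}\,du=\frac1\kappa\int_0^1\frac{f(u)}u\,du+O(\kappa^{-2}). \tag{A.2}$$

This applies to $u$, $g$, $g^2$ and $ug$, because $g$ is Lipschitz and $g(0)=0$. As $W=w(1)(1-g(U))$, Eq. (2) gives

$$m=1-\mathbb Eg(U),\qquad \chi^2=\frac{\operatorname{Var}g(U)}{m^2},\qquad \Delta=\frac{\operatorname{Cov}(U,g(U))}m.$$

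All four means are $O(\kappa^{-1})$. Up to $O(\kappa^{-2})$, therefore, $\chi^2=\mathbb Eg(U)^2$ and $\Delta=\mathbb E[Ug(U)]$. Now (A.2) and $D=1+\chi^2/2+O(\chi^4)$ give (4).

**Part 2: Light-tailed regime.** Put $p=w'(0)+2w''(0)\kappa$ and write $W=1+pR+Q$. Taylor's theorem gives

$$Q=\tfrac12w''(0)\,(R^2-4\kappa R)+O(R^3).$$

By (A.1), $\mathbb ER^j=j!\,\kappa^j+O(\kappa^{j+1})$ and $\sigma^2=\kappa^2-4\kappa^3+O(\kappa^4)$. Hence $\mathbb EQ^2=O(\kappa^4)$, and

$$\operatorname{Cov}(R,Q)=\tfrac12w''(0)\big(6\kappa^3-2\kappa^3-4\kappa\cdot\kappa^2\big)+O(\kappa^4)=O(\kappa^4).$$

So $Q$ drops out of both covariances:

$$\operatorname{Cov}(R,W)=p\sigma^2+O(\kappa^4),\qquad \operatorname{Var}W=p^2\sigma^2+O(\kappa^4).$$

Finally, $\mathbb EW=1+w'(0)\kappa+O(\kappa^2)$. This gives the formula for $m$, and $p/\mathbb EW=q+O(\kappa^2)$. Substituting in (2) gives (5). ∎

### A.3 Proof of Proposition 3

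**Part 1: The bounds on $B$.** Let $h=W/\mathbb EW$. Then $D_{\rm TV}(\pi_w,\pi_{\rm ref})=\frac12\mathbb E|h-1|\le\chi/2$. Rejection sampling outputs a mixture of these two laws, so its error is at most $\chi/2$.

For weighted sampling, let $h_1,\dots,h_N$ be the values of $h$ at the candidates, with average $\bar h$. Choosing a candidate uniformly would output $\pi_{\rm ref}$. Hence

$$2D_{\rm TV}(\hat\pi_w,\pi_{\rm ref})\le\mathbb E\sum_i\Big|\frac{h_i}{N\bar h}-\frac1N\Big|\le\mathbb E|1-\bar h|+\mathbb E|h-1|\le2\chi .$$

For either sampler, then, $2D_{\rm TV}(\hat\pi_w,\pi_w)\le3\chi$. Since $D\le1+\chi$, $|\Delta|\le\chi$ and $\epsilon\le1$,

$$B\le\epsilon+5\chi\le\epsilon+5\sigma\max w'.$$

By (A.1), $\sigma\to0$ in both regimes. The right sides of (6) and (7), minus $\epsilon$, tend to the positive constants $2e^{-N}$ and $2e^{-N/(\lambda+1)}$. All four inequalities follow, even with their remainders set to zero.

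**Part 2: The heavy-tailed bounds on $\bar B_2$.** For `sBoN`, $g(u)=1-e^{-u/\lambda}$. For `ITP`, $g(u)=u/(\lambda+1)$. Thus $0\le g(u)\le au$, with $a=1/\lambda$ and $a=1/(\lambda+1)$ respectively. By (4),

$$m\ge\frac1{1+a/\kappa}-O(\kappa^{-2}),\qquad D\le1+\frac{a^2}{4\kappa}+O(\kappa^{-2}).$$

The integrals $\int_0^1g$ equal $1-\lambda(1-e^{-1/\lambda})$ and $1/(2(\lambda+1))$ respectively. Substituting in (3) gives (6) for $\bar B_2$, with remainder $O(\kappa^{-2})$. ∎

### A.4 Proof of Proposition 4

We have $1\le w_\alpha\le e^{1/\lambda}$ and

$$w_\alpha'(t)=\frac{w_\alpha(t)}{\lambda+(\alpha-1)t},\qquad w_\alpha''(t)=\frac{(2-\alpha)\,w_\alpha(t)}{(\lambda+(\alpha-1)t)^2}. \tag{A.3}$$

One more differentiation shows that the first three derivatives are bounded uniformly in $\alpha$. So Proposition 2 applies uniformly. Substituting (4) in (3) gives (8). Substituting (5), with $q=1/\lambda+(3-2\alpha)\kappa/\lambda^2$, gives (9).

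For (10), Eq. (A.3) gives $g_\alpha'(0)=a$ and $|g_\alpha''|\le(2-\alpha)/\lambda^2$. Hence $g_\alpha(u)=au+O((2-\alpha)u^2)$, and for $c=1$,

$$H_\alpha=Ne^{-N}a+\frac{\epsilon a^2}4-\frac a2+O(2-\alpha).$$

This is (10), because $4\lambda-1+5(\alpha-1)=4/a-(2-\alpha)$ and $\alpha-1=1-(2-\alpha)$. ∎

### A.5 Proof of Proposition 5

**Part 1: Heavy-tailed regime.** By (A.3),

$$g_\alpha(u)=1-\exp\Big(-\int_{1-u}^1\frac{dt}{\lambda+(\alpha-1)t}\Big),$$

which is strictly decreasing in $\alpha$ for $u>0$. The distortion coefficient therefore decreases in $\alpha$, and the sampling term of (8) does not increase.

The other two terms of (8) sum to $\epsilon a^2/4-a/2<0$ at $\alpha=2$. At $\alpha=1$ and $\lambda<1$, we have $\frac12<g_1<1$ on $[\lambda,1]$, so they sum to at least $\frac\epsilon8\log(1/\lambda)-1$. Thus $H_2<H_1$ for small $\lambda$.

If $\lambda\ge\epsilon$, then $0<g_2(u)<g_1(u)\le u/\lambda\le u/\epsilon$ for $u>0$. The function $z\mapsto\epsilon z^2/(2u)-z$ is strictly decreasing on $[0,u/\epsilon]$. So $H_1<H_2$ for $c=0$, which gives $T(1)<T(2)$ for large $\kappa$.

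**Part 2: Light-tailed regime.** With $c=0$, the explicit terms of (9) that depend on $\alpha$ sum to $(3-2\alpha)(\epsilon-\lambda)\kappa^3/\lambda^3$. This gives (11). Comparing a minimizer with $\alpha=1$ when $\lambda>\epsilon$, or with $\alpha=2$ when $\lambda<\epsilon$, places it within $O(\kappa)$ of that endpoint.

Finally, $m\ge e^{-1/\lambda}$. The condition on $N$ therefore gives $e^{-Nm}\le\kappa^4$, and the sampling term is absorbed in the remainder. ∎
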